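# COALESCENCE OF THE ANNEALING FLOW IN $\mathbb R^n$ AND ITS CRITICAL CONSTANT FOR DOUBLE WELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run the annealing diffusion $dZ=-\nabla U(Z)\,dt+\sigma(t)\,dW$, $\sigma^2(t)=c/\log t$, from all points of a compact set with one Brownian motion. We ask for which $c$ the diameter of the set tends to zero. Let $\hat c$ be the least action of a single control that moves the whole attractor of the gradient flow into one basin. If $U$ is confining, with finitely many stationary points and nondegenerate local minima, then every compact set coalesces almost surely for $c>\hat c$. A growth condition makes $\hat c$ finite. If $U$ is a nondegenerate double well, coalescence fails with positive probability for $c<\hat c$, so $\hat c$ is critical. This constant is not bounded in terms of the barrier: in every dimension $n\ge2$ there are smooth double wells with stationary values $0,1,2$ and arbitrarily large $\hat c$.

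**Key words.** simulated annealing, stochastic flow, synchronization, attractor, large deviation, action functional

**AMS subject classifications.** 60H10, 60F10, 37H30

## 1. Introduction.

Let $U:\mathbb R^n\to[0,\infty)$ have minimum $0$, and let $Z^x(t)$ solve

$$dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dW(t),\qquad Z(0)=x,\tag{1.1}$$

where $\sigma^2(t)=c/\log t$ for large $t$ and the Brownian motion $W$ is the same for every $x$. Chiang, Hwang and Sheu [1] proved that for $c>c_0$ the law of $Z^x(t)$ concentrates on the global minima, uniformly for $x$ in a compact set $C$. Thus $\sup_{x\in C}P\{U(Z^x(t))>a\}\to0$ for every $a>0$. We ask when the supremum can be moved inside:

$$P\Big\{\sup_{x\in C}U(Z^x(t))>a\Big\}\to0\quad\text{for every }a>0.\tag{1.2}$$

This says that one realization of the noise serves all starting points, even those chosen after the noise is known. Once a single trajectory converges, (1.2) follows from *coalescence*, by which we mean that the diameter of $Z^C(t)=\{Z^x(t):x\in C\}$ tends to zero.

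The constant of [1] is

$$c_0=\tfrac32c_*,\qquad c_*=\sup_{x,y}\,(V(x,y)-2U(y)).$$

Here $x,y$ range over the stationary points, and $V(x,y)$ is the least action of a control that steers the system

$$dY/dt=-\nabla U(Y)\tag{1.3}$$

from $x$ to $y$. Each $x$ has its own control. In our problem one control must serve every point of the attractor of (1.3), and the least action of such a control is a new constant $\hat c$.

For confining $U$ with finitely many stationary points and nondegenerate local minima, we prove coalescence when $c>\hat c$. For nondegenerate double wells we prove that $\hat c$ is sharp. We then construct double wells with $c_0=3$ and $\hat c$ as large as we please. So no condition on $c$ in terms of barrier heights can ensure (1.2) when $n\ge2$.

Here is the picture behind the proofs. The attractor of a double well is an arc through the saddle. If a fluctuation fails to push all of the arc into one basin, the drift stretches it out again and nothing has been gained. The arc must therefore be moved in one attempt. In our example it passes through a narrow door between two parallel valleys. Holding the door open is expensive, so the arc has to be gathered in front of it first. But the valley floor is concave there, and additive noise cannot gather points on a concave floor.

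For one trajectory, the sharp constant is twice the critical depth of $U$; see Holley, Kusuoka and Stroock [6], Royer [12], Hwang and Sheu [7], and Fournier and Tardif [3].

The flow has been studied at fixed temperature. Martinelli and Scoppola [9] and Tearne [13] proved synchronization for small noise, and Flandoli, Gess and Scheutzow [2] gave general criteria. The closest work is that of Vorkastner [14], who applied Schilder's theorem to the whole flow for a class of radial potentials with a sphere of minima. She found that with noise $\varepsilon\,dW$ large sets collapse in time about $\exp(2U(0)/\varepsilon^2)$, while single points in the plane synchronize much faster. That exponent is still a difference of values of $U$. Our arguments give the exponent for double wells without any symmetry (§ 8), and show that the stationary values need not determine it.

We do not determine the critical constant for general $U$. With several wells $\hat c$ is an upper bound, and it can be too large (§ 8).

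## 2. Statement of results.

Let $U\in C^2(\mathbb R^n)$ with $\min U=0$. We use the following assumptions.

(H1) $\ \langle\nabla U(x),x\rangle/(|x|+|\nabla U(x)|)\to\infty$ as $|x|\to\infty$.

(H2) $\ S=\{\nabla U=0\}$ is finite, and $\operatorname{Hess}U$ is positive definite at each local minimum.

(H3) $\ \log(1+U(x))=o(|x|^{1/2})$ as $|x|\to\infty$.

We call $U$ a *double well* if $S$ consists of two local minima $m_1,m_2$ and one other point $p$, all three nondegenerate. The function $\sigma$ is deterministic, positive, bounded and measurable, with $\sigma^2(t)=c/\log t$ for large $t$.

For a continuous path $\omega$, called the *input*, let $\varphi^\omega_{s,t}(x)$ be the solution of

$$z(t)=x-\int_s^t\nabla U(z(u))\,du+\omega(t)-\omega(s).$$

Then $Z^x(t)=\varphi^w_{0,t}(x)$ with $w(t)=\int_0^t\sigma\,dW$. A *control* is an absolutely continuous input $h$ with finite action $I(h)=\frac12\int|\dot h|^2$. Its action on an interval $J$ is written $I(h;J)$.

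Let $K$ be the union of the bounded entire orbits of (1.3). Under (H1) it is compact, connected and invariant, and it attracts bounded sets [5]. Let $D_m$ be the basin of the local minimum $m$. For compact $C$ define

$$\Phi(C):=\inf\{I(h):\ \varphi^h_{0,T}(C)\subset D_m\text{ for some }T\ge0\text{ and some }m\},\qquad \hat c:=\Phi(K).$$

**THEOREM 1.** *Assume* (H1) *and* (H2). *If $c>\hat c$, then almost surely, for every compact $C$,*

$$\limsup_{t\to\infty}\ t^{-1}\log\operatorname{diam}Z^C(t)<0.$$

*If* (H3) *also holds, then $\hat c<\infty$.*

**THEOREM 2.** *Let $U$ be a double well satisfying* (H1). *If $c<\hat c$, then with positive probability*

$$\liminf_{t\to\infty}\ \operatorname{diam}Z^K(t)>0\quad\text{and}\quad\liminf_{t\to\infty}\ \max_{x\in K}U(Z^x(t))>0.$$

**THEOREM 3.** *For every $n\ge2$ and $A>0$ there is a $C^\infty$ double well on $\mathbb R^n$, satisfying* (H1)–(H3) *and the assumptions of* [1], *with*

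$$U(m_2)=0,\qquad U(m_1)=1,\qquad U(p)=2,\qquad \hat c\ge A.$$

*Remark 1.* Under (H1) and (H2), (1.2) holds for $c>\hat c$ whenever $U(Z^x(t))\to0$ in probability for one $x$. For a double well it fails when $c<\hat c$ and $C\supset K$.

*Remark 2.* In Theorem 3, $V(m_1,m_2)=2$ and $V(m_2,m_1)=4$, so $c_*=2$ and $c_0=3$. For $3<c<A$ the theorem of [1] applies and (1.2) is false.

## 3. Proof of theorems.

We first collect four elementary facts.

**(a) Bounds.** Suppose $\omega$ oscillates by at most $M$ on unit intervals. Put $y(t)=z(t)-\omega(t)+\omega(s)$ for $s\le t\le s+1$. By (H1), $d|y|/dt\le-(M+1)$ whenever $|y|$ exceeds a constant depending on $M$. Iterating over unit intervals gives

$$|\varphi^\omega_{s,t}(x)|\le\max\{R(M),\ |x|+M+1-(t-s)\}.\tag{3.1}$$

So there is no explosion. By Gronwall's inequality, solutions on a bounded time interval depend uniformly continuously on $(x,\omega)$ in bounded sets. For controls of action at most $A$ we may take $M=\sqrt{2A}$.

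**(b) Energy.** Along a controlled solution, $dU/dt=-|\nabla U|^2+\langle\nabla U,\dot h\rangle$. Hence

$$U(z(t))-U(z(s))\le\tfrac12I(h;[s,t]).\tag{3.2}$$

Let $h$ be a control on $\mathbb R$ and let $z$ be a solution bounded on a half-line. The same identity shows that $\int|\nabla U(z)|^2<\infty$ there. Since $z$ is uniformly continuous and $S$ is finite, $z$ converges to a point of $S$ at that end.

Also, a family of sets carried by $\varphi^h$ and uniformly bounded on a half-line enters every neighborhood of $K$ at that end. To see this, compare with (1.3) on $[t-T,t]$ for a large fixed $T$.

**(c) The function $\Phi$.** Basins are open. So if $\Phi(C)<a$, then $\Phi(C')<a$ for all compact $C'$ in some neighborhood of $C$. We call this upper semicontinuity. Concatenation of controls gives

$$\Phi(C)\le I(h;[s,t])+\Phi(\varphi^h_{s,t}(C)).\tag{3.3}$$

Since $K$ attracts bounded sets, it follows that $\Phi(C)\le\hat c$ for every compact $C$.

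Moreover $\Phi(\{x\})=0$ for every $x$. By the two properties above it suffices to treat $x\in S$. If $x$ is not a local minimum, a nearby lower point can be reached at arbitrarily small cost. That point flows to a lower stationary point, and we conclude by induction on the stationary values.

**(d) The noise.** Put $w_j(u)=w(j+u)-w(j)$ for $0\le u\le T$. This differs from $\sigma(j)(W(j+u)-W(j))$ by a Gaussian martingale of variance $O(j^{-2})$. For fixed $T,\delta,A$ and controls starting at $0$, Schilder's theorem [4, Ch. 3] therefore gives, in the supremum norm,

$$P\{\|w_j-h\|<\delta\}\ge j^{-I(h)/c-o(1)},\qquad P\{\operatorname{dist}(w_j,\{I\le A\})\ge\delta\}\le j^{-A/c+o(1)}.\tag{3.4}$$

For large $j$ we also have

$$P\Big\{\sup_{[0,1]}|w_j|\ge a\Big\}\le2n\,j^{-a^2/(2nc)}.\tag{3.5}$$

By Borel–Cantelli, the unit oscillations of $w$ are eventually bounded by a deterministic constant. By (3.1) there is a deterministic closed ball $B$ such that almost surely, for every compact $C$, $Z^C(t)\subset B$ for all large $t$.

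The theorems follow from four lemmas, which are proved in §§ 4–7. Fix $r,\kappa>0$ such that $\operatorname{Hess}U\ge\kappa$ on $B(m,4r)$ for every local minimum $m$. Then $B(m,4r)\subset D_m$. Put $\Omega=\bigcup_mB(m,r)$.

**LEMMA 1.** *Assume* (H1), (H2) *and $c>0$. There are events $G_s$, $s\in\mathbb N$, determined by the increments of $w$ after time $s$, with $P(G_s)\to1$ and the following property. For each $x$, almost surely for all large $s$, if $Z^x(s)\in\Omega$ and $G_s$ occurs, then*

$$|\varphi^w_{s,t}(y)-Z^x(t)|\le re^{-\kappa(t-s)/2}\quad\text{for all }y\in B(Z^x(s),r)\text{ and all integers }t\ge s.$$

**LEMMA 2.** *Under* (H1)–(H3), *$\hat c<\infty$.*

For a double well, let $\mathcal C_\eta$ be the family of continua (compact connected sets) that lie in the open $\eta$-neighborhood of $K$ and meet both $B(m_1,\eta)$ and $B(m_2,\eta)$.

**LEMMA 3.** *Let $U$ be a double well satisfying* (H1). *Then $K$ is an arc, made of closed arcs $K_i$ from $p$ to $m_i$, and*

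$$\Phi(K_1)=\Phi(K_2)=0,\qquad\lim_{\eta\downarrow0}\ \inf_{C\in\mathcal C_\eta}\Phi(C)=\hat c.$$

For the last lemma fix three smooth functions on $\mathbb R$.

* The only stationary points of $f$ are $-1,0,1$. They are nondegenerate, with values $1,\frac32,0$ respectively. For large $|u|$, $f(u)=u^2$.
* The only stationary point of $g$ is a nondegenerate minimum $x_0$, with $g(x_0)=0$. We have $g(x)\le x^2+\frac12$ everywhere, $g(x)=x^2$ for large $|x|$, and $g''=-1$ on some interval $[-\rho,\rho]$. To obtain $g$, meet the other requirements with $\rho=1$, and then pass to $\rho^2g(x/\rho)$ with $\rho$ small.
* The function $b$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$.

Given $A$, put $M=3+A/2$ and

$$U_\delta(x,y)=g(x)+f(y/\delta)+b(y/\delta)H(x),\qquad H(x)=x^2+\tfrac12-g(x)+M\,(1-b(x/\delta)).\tag{3.6}$$

Note that $H\ge0$.

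**LEMMA 4.** *For all small $\delta$, the constant $\hat c$ of $U_\delta$ is at least $A$.*

*Proof of Theorem 1.* Since $\Phi(B)\le\hat c<c$, a control $h$ with $I(h)<c$ carries $B$ into some $D_m$. Prolong $h$ by a constant. We obtain an integer $T$ and $\delta>0$ such that every input within $\delta$ of $h$ on $[0,T]$ carries $B$ into $B(m,r/2)$.

The events $E_j=\{\|w_{jT}-h\|<\delta\}$ are independent, and $\sum P(E_j)=\infty$ by (3.4). Let $s_k=(j+1)T$, where $j\ge k$ is the first index at which $E_j$ occurs. The event $\{s_k=s\}$ is independent of $G_s$, so $P(G_{s_k})\to1$. Hence almost surely $G_{s_k}$ occurs for infinitely many $k$.

We may assume $0\in C$. Take such a $k$, so large that $Z^C(s_k-T)\subset B$ and that Lemma 1 applies with $x=0$. Then

$$Z^C(s_k)\subset B(m,r/2)\subset B(Z^0(s_k),r).$$

Lemma 1 gives exponential decay of the diameter at integer times, and Gronwall's inequality covers the times in between. The last assertion is Lemma 2. ∎

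*Proof of Theorem 2.* Given $\beta>0$, call a set *wide* if it lies in the open $\beta$-neighborhood of neither $K_1$ nor $K_2$.

CLAIM. *For $0<A<\hat c$ there are $\eta,\beta\in(0,r)$, $\delta>0$ and an integer $T$ with the following property. Let $C\in\mathcal C_\eta$, and let $\omega$ be within $\delta$ on $[0,T]$ of a control $h$ with $I(h)\le A$. Then $\varphi^\omega_{0,t}(C)$ is wide for all $t\le T$, and belongs to $\mathcal C_\eta$ for some integer $t\in[1,T]$.*

Take $A<A'<\hat c$. By Lemma 3, choose $\eta$ with $\Phi>A'$ on $\mathcal C_\eta$. Choose $\beta$ such that the closed $2\beta$-neighborhood of each $K_i$ has $\Phi<A'-A$. By (3.3),

$$\text{no control of action}\le A\text{ takes a member of }\mathcal C_\eta\text{ into the }2\beta\text{-neighborhood of a }K_i.\tag{3.7}$$

By (3.1), some ball $B'$ contains all solutions that start within $\eta$ of $K$ and whose input is within $1$ of a control of action at most $A$. For small $\alpha<\eta$, the set

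$$F_i=\{x:\ \operatorname{dist}(x,K)\le\alpha,\ \operatorname{dist}(x,K_{3-i})\ge\beta\}$$

is a compact subset of $D_i$. Choose an integer $T'$ such that (1.3) keeps the image of $B'$ within $\alpha/2$ of $K$ from time $T'$ on. Choose an integer $T''$ such that (1.3) takes each $F_i$ into $B(m_i,\eta/2)$ in time $T''$. Put $T_0=T'+T''$.

A wide set within $\alpha$ of $K$ meets both $F_1$ and $F_2$. By continuity there is therefore $\delta_0>0$ with this property: if the input stays within $\delta_0$ of its initial value on $[0,T_0]$, and a continuum in $B'$ has a wide image at time $T'$, then its image at time $T_0$ is in $\mathcal C_\eta$.

Choose an integer $N$ with $(2AT_0/N)^{1/2}\le\delta_0/2$, and put $T=NT_0$. Finally choose $\delta\le\min(1,\delta_0/4)$ so small that, for all $C,h,\omega$ as in the claim, the solutions driven by $\omega$ and $h$ stay within $\beta$ of each other on $[0,T]$.

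Wideness now follows from (3.7). On one of the $N$ consecutive intervals of length $T_0$, the action of $h$ is at most $A/N$. There $\omega$ stays within $\delta_0$ of its initial value, so at the end of that interval the image is in $\mathcal C_\eta$. This proves the claim.

Now take $c<A<\hat c$. By (3.4) there is an integer $s$ such that, with positive probability, every $w_j$ with $j\ge s$ is within $\delta$ of $\{I\le A\}$. Independently and with positive probability, $w$ is so small on $[0,s]$ that $Z^K(s)\in\mathcal C_\eta$.

On the intersection of these events we can iterate the claim forever. Thus for all $t\ge s$ the set $Z^K(t)$ is a wide continuum in $B'$, and it returns to $\mathcal C_\eta$ within time $T$. A continuum on which $U$ is small enough lies in one of the balls $B(m_i,\beta)$ and is not wide. This gives the lower bound on $\max U$. Members of $\mathcal C_\eta$ have diameter at least $|m_1-m_2|-2\eta>0$, and in time $T$ diameters grow by a bounded factor. This gives the lower bound on the diameter. ∎

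*Proof of Theorem 3.* Write $u=y/\delta$ in (3.6). Wherever $b'(u)\ne0$, it has the sign of $f'(u)$. Hence $\partial_yU_\delta=0$ only for $u=0,\pm1$. On the lines $u=\pm1$ the stationary points are $m_1=(x_0,-\delta)$ and $m_2=(x_0,\delta)$. On the line $u=0$,

$$U_\delta=2+x^2+M(1-b(x/\delta)),$$

so the only stationary point there is $p=(0,0)$. All three points are nondegenerate and have the stated values.

The Hessian of $U_\delta$ is bounded, and $\nabla U_\delta$ differs from $(2x,2y/\delta^2)$ by a bounded function. This gives (H1), (H3) and the growth assumptions of [1]. The Gibbs measures converge because the global minimum is unique. Lemma 4 finishes the case $n=2$.

For $n>2$, add the squares of the remaining coordinates. A control that moves the attractor into one basin projects to such a control in the plane, with no greater action. ∎

## 4. Proof of Lemma 1.

As at fixed temperature [9], [13], contraction near the minima outweighs expansion elsewhere.

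Call an integer $j$ *quiet* if $\sup_{[0,1]}|w_j|<\delta_0$, and *loud* otherwise. Choose $\delta_0$ so small that, on a quiet interval $[j,j+1]$, solutions starting in $B(m,2r)$ stay in $B(m,4r)$, and those starting in $B(m,r)$ end in $B(m,r)$. On such an interval the distance between two solutions starting in $B(m,2r)$ is multiplied by at most $e^{-\kappa}$.

By (3.1) and (d), solutions started in $\bigcup B(m,2r)$ at a large time stay in a deterministic ball. So on any later unit interval their distances are multiplied by at most $e^L$, with $L$ deterministic. By (3.5) there is $\theta\in(0,1)$ with $P\{j\text{ loud}\}\le j^{-2\theta}$ for large $j$.

We first show that, almost surely for all large $j$,

$$Z^x(i)\in\Omega\quad\text{for some integer }i\in[j,j+j^\theta].\tag{4.1}$$

Since $\Phi$ vanishes on points and $B$ is compact, there are an integer $T$, a $\delta>0$ and finitely many controls on $[0,T]$ of action less than $c\theta/2$ with this property: each point of $B$ is carried into $\Omega$ by all inputs within $\delta$ of one of these controls. Put $N=\lfloor j^\theta/T\rfloor$. By (3.4) and the Markov property, for large $j$,

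$$P\{Z^x(j+kT)\in B\setminus\Omega\ \text{ for }0\le k\le N\}\le\big(1-(2j)^{-\theta/2}\big)^N.$$

The right side is summable in $j$, which proves (4.1).

Define

$$Y(s,t)=\sum_{s\le j<t,\ j\text{ loud}}2j^\theta,\qquad G_s=\{(L+\kappa)Y(s,t)\le\kappa(t-s)/2\ \text{ for all integers }t\ge s\}.$$

Split the values of $t-s$ into dyadic blocks. Markov's inequality gives

$$1-P(G_s)\le\text{const}\sum_{k\ge0}2^{-k}\sum_{s\le j<s+2^{k+1}}j^{-\theta}\le\text{const}\sum_{k\ge0}\max(s,2^k)^{-\theta}\to0.$$

Let $s$ be large and $Z^x(s)\in\Omega$. Call $i\ge s$ *good* if it is quiet and $Z^x(i)\in\Omega$. Quiet intervals preserve $\Omega$. So if $i$ is not good, there is a last loud $j\in[s,i]$, and (4.1) gives $i<j+1+(j+1)^\theta$. Hence at most $Y(s,t)$ indices in $[s,t)$ are not good.

On $G_s$, induction on $t$ now gives

$$|\varphi^w_{s,t}(y)-Z^x(t)|\le r\exp\{-\kappa(t-s)+(L+\kappa)Y(s,t)\}\le re^{-\kappa(t-s)/2}.$$

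The induction hypothesis keeps both solutions in one ball $B(m,2r)$ at each good index. ∎

## 5. Proof of Lemma 2.

A rapidly oscillating control replaces $U$ by an average of its translates, as in vibrational control [10]. We look for an average that is convex on a large ball. Its choice is suggested by the stationarity condition of the variational Gaussian approximation [11].

Let $\chi(\xi)=\exp(-(1+|\xi|^2)^{1/4})$. Then

$$\nabla\chi=-\xi q,\qquad q=\tfrac12(1+|\xi|^2)^{-3/4}\chi,\qquad |\nabla^3\chi(\xi-z)|\le C_nq(\xi)\quad\text{for }|z|\le1.$$

For a matrix $\Lambda$ put $G(\Lambda)=\int U(\Lambda\xi)q(\xi)\,d\xi$. By (H3), $G$ is finite and continuous, and the differentiations below are justified. By (H1), $U(x)\ge|x|-\text{const}$, so $G$ grows at least linearly in $\|\Lambda\|$.

Fix $\ell>0$. Among the matrices whose singular values are all at least $\ell$, the ratio $G(\Lambda)^{n+1}/|\det\Lambda|$ therefore attains its minimum. Let $\Lambda$ be a minimizer.

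For a unit vector $v$ and $t\ge0$, the matrix $\Lambda_t=\Lambda(\mathrm{Id}+tvv^{\top})$ is admissible and has determinant $(1+t)\det\Lambda$. Change variables to put the dependence on $t$ into $q$. Minimality gives

$$\frac{G(\Lambda)}{n+1}\le\frac d{dt}\Big|_{t=0}G(\Lambda_t)=-\int U(\Lambda\xi)\,\big(q+\langle v,\xi\rangle\partial_vq\big)\,d\xi=\int U(\Lambda\xi)\,\partial_v^2\chi\,d\xi.$$

Thus $F(z)=\int U(\Lambda\xi)\chi(\xi-z)\,d\xi$ satisfies $\operatorname{Hess}F(0)\ge G(\Lambda)/(n+1)>0$. Since $U\ge0$, also $|\nabla^3F|\le C_nG(\Lambda)$ on the unit ball. Hence $\operatorname{Hess}F$ is positive definite on $\{|z|\le r_n\}$, where $r_n>0$ depends only on $n$. It follows that

$$F(\Lambda^{-1}x)=\int U(x+\Lambda\xi)\chi(\xi)\,d\xi$$

has positive definite Hessian on the ball $\{|x|\le r_n\ell\}$. Choose $\ell$ so that this ball contains $K$. Cut off $\chi$ smoothly far away, and then pass to a Riemann sum. We obtain a finite sum $\bar U=\sum p_jU(\cdot+a_j)$, with $p_j>0$, whose Hessian is still positive definite on the ball.

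The locally uniform limits of the maps $\varphi^h_{0,T}$ are closed under composition. They include the flow of (1.3). They also include every translation, by taking $h(t)=ta/T$ and $T\to0$. Hence they include the forward flow of each field $-p_j\nabla U(\cdot+a_j)$.

By the Lie–Trotter formula, controls approximate the flow of $-\nabla\bar U+\nabla\bar U(0)$ uniformly on our ball. That flow preserves the ball and contracts it to $0$. A final translation places the image in a basin. ∎

## 6. Proof of Lemma 3.

*The arc.* The set $K$ consists of $m_1,m_2$ and the unstable manifold of $p$. Since $K$ is connected, this manifold meets both basins. It is therefore disconnected by the removal of $p$. So it is one-dimensional, with one branch in each basin.

Use orthonormal coordinates $(\xi,\zeta)$ centered at $p$. Here $\xi$ is the coordinate along the unstable eigenvector $e$, oriented toward $K_2$.

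*The half arcs.* For small $\alpha$ we have $U<U(p)$ on the cone $\{0<\xi<\alpha,\ |\zeta|<\alpha\xi\}$. The cone is connected and meets $K_2$, so it lies in $D_2$. The control $h(t)=te$ on $[0,\varepsilon]$ has action $\varepsilon/2$, and

$$\varphi^h_{0,\varepsilon}(x)=\varphi^0_{0,\varepsilon}(x)+\varepsilon e+O(\varepsilon^2).$$

The arc $K_2$ is invariant under $\varphi^0$ and tangent to $e$ at $p$. So its part near $p$ is sent into the cone. The rest is relatively compact in $D_2$ and stays in $D_2$ for small $\varepsilon$. Thus $\Phi(K_2)=0$, and likewise $\Phi(K_1)=0$.

*The limit.* Let $a=\lim_{\eta\downarrow0}\inf_{\mathcal C_\eta}\Phi$. Since $K\in\mathcal C_\eta$, we have $a\le\hat c$. Suppose $a<\infty$. We must show $\hat c\le a$. The difficulty is that the controls involved may last arbitrarily long. We center a minimizing sequence at its first costly event and show that it cannot split, in the manner of concentration compactness [8].

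Take $C_k\in\mathcal C_{1/k}$ and controls $h_k$ that carry $C_k$ into one basin, with $I(h_k)\to a$. Extend each $h_k$ to $\mathbb R$ by constants. For $i=1,2$, mark a solution starting in $C_k\cap B(m_i,1/k)$. One of the two marked solutions must leave its ball $B(m_i,r)$. Shift time so that this first happens at time $0$, and let $-\tau_k$ be the starting time. By (3.2), for large $k$,

$$I(h_k;(-\infty,0])\ge a_0:=\kappa r^2/2.\tag{6.1}$$

The images $C_k(t)$ are uniformly bounded by (3.1). Pass to a subsequence along which:

* $\tau_k\to\tau\in[0,\infty]$;
* $\dot h_k\to\dot h$ weakly in $L^2(\mathbb R)$, so that $I(h)\le a$ and the increments of $h_k$ converge locally uniformly;
* $C_k(t)\to C(t)$ in the Hausdorff metric for $t=0$ and all $t>-\tau$, and the marked solutions converge.

The $C(t)$ are continua, and $\varphi^h_{s,t}(C(s))=C(t)$.

CLAIM. $\ \hat c\le I(h;(-\infty,0])+\Phi(C(0))$.

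Suppose first that $\tau<\infty$. Any limit of the $C_k$ is a subcontinuum of the arc $K$ containing both ends, so it is $K$. Hence $C(0)=\varphi^h_{-\tau,0}(K)$, and (3.3) applies.

Now let $\tau=\infty$. Every limit point of $\varphi^h_{-T,0}(K)$ as $T\to\infty$ is the value $x(0)$ of a solution bounded on $(-\infty,0]$. By (3.3) and upper semicontinuity, it suffices to show that $x(0)\in C(0)$ for every such solution.

By (b), $x(t)$ tends to a stationary point as $t\to-\infty$. The limiting marked solutions lie in $C(t)$ and stay in $\bar B(m_i,r)$ for $t\le0$, so they tend to $m_i$. If $x(t)\to m_i$, then for very negative times its difference from the marked solution is bounded and contracts forward at rate $\kappa$. That difference is therefore zero.

There remains the case $x(t)\to p$. Choose a continuous function $\Xi$ on $\mathbb R^n$ that equals $\xi$ near $p$, is negative on $K_1\setminus\{p\}$ and is positive on $K_2\setminus\{p\}$. For very negative $t_0$, connectedness gives a point $y(t_0)\in C(t_0)$ with $\Xi(y(t_0))=\xi(x(t_0))$. As $t_0\to-\infty$, the sets $C(t_0)$ approach $K$, so these points tend to $p$. In particular $\xi(y(t_0))=\xi(x(t_0))$.

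Let $y(t)\in C(t)$, $t\le t_0$, be the past of this point. By (3.2),

$$U(y(t))\ge U(y(t_0))-\tfrac12I(h;(-\infty,t_0]).$$

The only maximum of $U$ on $K$ is $p$. So if $t_0$ is negative enough, both $x(t)$ and $y(t)$ stay as close to $p$ as we wish for all $t\le t_0$.

The difference $v=x-y$ then solves a linear equation whose matrix is uniformly close to $-\operatorname{Hess}U(p)$. Put $Q=|v_\zeta|^2-v_\xi^2$. For some $\lambda>0$,

$$\dot Q\le-\lambda|v|^2\le-\lambda Q\quad\text{on }(-\infty,t_0].$$

Since $Q$ is bounded, $Q(t_0)\le0$. But $v_\xi(t_0)=0$, so $v(t_0)=0$. Hence $x(0)\in C(0)$, and the claim is proved.

We turn to positive times. Suppose that solutions from $C(0)$ converge to both minima. For any $\eta$, (b) gives $t>0$ with $C(t)\in\mathcal C_\eta$. Then $C_k(t)\in\mathcal C_\eta$ for large $k$, and (6.1) yields

$$I(h_k)\ge a_0+\inf_{\mathcal C_\eta}\Phi.$$

Letting $k\to\infty$ and then $\eta\downarrow0$ gives $a\ge a_0+a$, which is impossible.

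So we may suppose that no solution from $C(0)$ converges to $m_1$. Then $C(t)$ eventually lies in every neighborhood of $K_2$. Otherwise there would be $t_j\to\infty$ and points of $C(t_j)$ converging to a point of $K\setminus K_2\subset D_1$. The action after $t_j$ tends to zero. So for large $j$ the solution through such a point would come close to $m_1$, remain in $B(m_1,r)$ by (3.2), and converge to $m_1$.

Since $\Phi(K_2)=0$, we get $\Phi(C(t))\to0$. By (3.3), $\Phi(C(0))\le I(h;[0,\infty))$. Together with the claim this gives $\hat c\le I(h)\le a$. ∎

## 7. Proof of Lemma 4.

Suppose that, along a sequence $\delta\to0$, controls $h^\delta=(h_1^\delta,h_2^\delta)$ of action less than $A$ carry the attractor of $U_\delta$ into one basin. Extend them to $\mathbb R$ by constants, and let $K(t)$ be the image of the attractor at time $t$. With $u=y/\delta$, the equations are

$$\dot x=-g'(x)-b(u)H'(x)+\dot h_1^\delta,\qquad \dot u=-\delta^{-2}\big(f'(u)+b'(u)H(x)\big)+\delta^{-1}\dot h_2^\delta.\tag{7.1}$$

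By (3.2), $U_\delta\le2+A/2<M$ on $K(t)$. Thus $u$ is bounded on $K(t)$, uniformly in $\delta$ and $t$, and $K(t)$ avoids the *wall*

$$\{|x|\ge\delta,\ |u|\le\tfrac14\}.$$

*Choice of a time.* Let $L=\sup|g''|$, and fix $d>0$ with $2de^L\le\rho$. Put $Q_\pm=\{|x|>d,\ \pm u>0\}$. Since $|x_0|>\rho$, the set $K(t)$ meets both $Q_+$ and $Q_-$ before the control begins. Eventually it misses one of them. Shift time so that this first happens at $t=0$. Passing to a subsequence, we may assume that

$$K(0)\cap Q_-=\emptyset.\tag{7.2}$$

The other case is treated in the same way, with $-u$ in place of $u$.

For $t<0$ the continuum $K(t)$ meets both $Q_\pm$. Therefore

$$\text{the abscissas of }K(t)\cap\{u<0\}\text{ cover }(\delta,d]\text{ or }[-d,-\delta).\tag{7.3}$$

Indeed, suppose $K(t)$ has a point with $x>d$ and $u<0$, and let $a\in(\delta,d]$. Then $K(t)$ meets the boundary of the quadrant $\{x>a,\ u<0\}$. The horizontal part of that boundary lies in the wall, so $K(t)$ meets the vertical part. The case $x<-d$ is symmetric.

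*The limit $\delta\to0$.* Pass to a subsequence such that, on $[-1,0]$, the paths $h_1^\delta-h_1^\delta(0)$ converge uniformly to a path $h_1$, and the measures $|\dot h_2^\delta|^2dt$ converge weakly to a finite measure $\mu$. Let $\psi_{s,t}$ be the flow of

$$dx=-g'(x)\,dt+dh_1.$$

It consists of increasing homeomorphisms of $\mathbb R$.

CLAIM. *For every $s\in[-1,0)$, the interval $J(s)=\psi_{s,0}^{-1}([-d,d])$ contains $[0,d]$ or $[-d,0]$.*

Fix $s$. Along a further subsequence the same alternative holds in (7.3), say the first.

There is $\lambda>0$ with $\operatorname{sgn}(u+1)f'(u)\ge\lambda|u+1|$ for $u\le-\frac14$. In this range $b'(u)H(x)$ is zero or has the sign of $u+1$. So, as long as a solution starting in $K(s)$ keeps $u\le-\frac14$, (7.1) and the Cauchy–Schwarz inequality give

$$|u(t)+1|\le\text{const}\cdot e^{-\lambda(t-s)/\delta^2}+\Big(\frac1\lambda\int_s^te^{-\lambda(t-v)/\delta^2}|\dot h_2^\delta(v)|^2\,dv\Big)^{1/2}.\tag{7.4}$$

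Let $E$ be the finite set consisting of $s$ and the atoms of $\mu$ in $[s,0]$ of mass at least $\lambda/16$. If $t=t_\delta\to t_*$, the upper limit of the integral in (7.4) is at most $\mu(\{t_*\})$. Hence, outside any fixed neighborhood of $E$, the right side of (7.4) is less than $\frac12$ for all small $\delta$.

For all but finitely many $a\in(0,d)$, the path $\psi(t)=\psi_{s,t}(a)$ does not vanish on $E$. Fix such an $a$. There is $\alpha>0$ such that, for all small $\varepsilon$, $|\psi|\ge2\alpha$ on the $\varepsilon$-neighborhood $E_\varepsilon$ of $E$ in $[s,0]$.

By (7.3), for small $\delta$ there is a point of $K(s)$ with abscissa $a$ and $u<0$. Because of the wall, it has $u<-\frac14$. Follow its solution $(x(t),u(t))$ up to the first time $\tau\le0$ at which $u=-\frac14$ or $|x-\psi|=\alpha$. Put $\tau=0$ if there is no such time. For small $\delta$ we have the following.

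* On $[s,\tau]\setminus E_\varepsilon$, (7.4) gives $u<-\frac12$, so $b(u)=0$.
* On $[s,\tau]\cap E_\varepsilon$ we have $|x|\ge\alpha>\delta$. There $H'(x)=2x-g'(x)$ is bounded independently of $\delta$, and the wall excludes $u=-\frac14$.

Gronwall's inequality applied to (7.1) now yields

$$\sup_{[s,\tau]}|x-\psi|\le\text{const}\cdot\varepsilon+o(1)\quad\text{as }\delta\to0,$$

with a constant independent of $\varepsilon$ and $\delta$. For small $\varepsilon$ and $\delta$, neither stopping condition is met. Thus $\tau=0$ and $u(0)<0$, and (7.2) gives $|x(0)|\le d$. Letting $\delta\to0$ and then $\varepsilon\to0$, we obtain $a\in J(s)$. Since $J(s)$ is closed, the claim follows.

*The contradiction.* For $-1\le s\le0$, the interval $J(s)$ contains $0$ and has length at most $2de^L\le\rho$. So it lies in $[-\rho,\rho]$, where $g''=-1$. Its endpoints are solutions with the same input, and hence

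$$\frac d{ds}|J(s)|=|J(s)|.$$

Therefore $|J(-1)|=2d/e<d$, which contradicts the claim. ∎

## 8. Appendix.

(1) *The exceptional starting points.* Assume (H1) and (H2). Suppose that the global minimum $m$ is unique, and that $Z^x(t)\to m$ in probability for each $x$. Let $\mathcal E$ be the random set of $x$ for which $|Z^x(t)-Z^0(t)|\not\to0$.

For fixed $x$, the event that $G_s$ occurs and $Z^x(s),Z^0(s)\in B(m,r/2)$ has probability tending to $1$. So almost surely it occurs for infinitely many $s$. By Lemma 1 and Fubini's theorem, $\mathcal E$ is almost surely Lebesgue null.

Applying Lemma 1 at a late time of this kind also shows that every point outside $\mathcal E$ has a neighborhood that coalesces uniformly with $Z^0$. Hence $\mathcal E$ is closed, and on the event of Theorem 2 it meets $K$. The failure in Remark 2 is thus due to a nonempty closed null set.

(2) *Fixed temperature.* Let $U$ be a double well satisfying (H1), with $\hat c<\infty$, and take $\sigma\equiv\varepsilon$. Let $T_\varepsilon$ be the first time at which $Z^K(t)\subset\Omega$. Then

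$$\varepsilon^2\log T_\varepsilon\to\hat c\quad\text{in probability as }\varepsilon\to0.$$

For $A'<A<\hat c$, Schilder's theorem shows that, with probability tending to $1$, the claim in § 3 applies to all windows starting before $e^{A'/\varepsilon^2}$. In those windows the image is never contained in $\Omega$. Otherwise, since $\beta<r$, the controlled image would lie in one basin.

For $A>\hat c$, with probability tending to $1$ the image stays in a fixed ball up to time $e^{A/\varepsilon^2}$, and one of the independent trials in the proof of Theorem 1 succeeds by then.

(3) *A topological obstruction.* Assume (H1). Suppose that $[a,b]$ contains no stationary value, and that $X=\{U\le a\}$ is nonempty and not contractible. If $c<2(b-a)$, then $X$ fails to coalesce with positive probability.

To see this, choose $A>c$ and $b'$ with $a+A/2<b'<b$. By (3.2), controls of action at most $A$ keep $X$ in $\{U\le a+A/2\}$. A long interval with small input returns $\{U\le b'\}$ to $X$. The block argument of § 3 therefore keeps $Z^X(t)$ in $\{U\le b'\}$ for all $t$, with positive probability.

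On that event the map $x\mapsto Z^x(t)$ is homotopic in $\{U\le b\}$ to the inclusion of $X$, which is a homotopy equivalence. If its image had small diameter, it would lie in a ball inside $\{U\le b\}$, and $X$ would be contractible.

(4) *An example with one minimum.* We tilt a potential of the type studied in [14]. Let

$$U(x)=(|x|^2-1)^2-\lambda x_1+\text{const},\qquad n\ge2,$$

with $\lambda>0$ small. The stationary points lie on the first axis: a saddle $p$ near $-1$, a maximum $q$ near $0$, and the only local minimum $m$ near $1$. Here $V(x,m)=0$ and $V(m,y)=2U(y)$ on $S$, so $c_0=0$.

The complement of $D_m$ is the ray of the axis that ends at $q$ and contains $p$. Controls along the axis preserve the axis, its order and its complement. Such a control can move $p$ past $q$ at a cost arbitrarily close to $2(U(q)-U(p))$, and it then moves all of $K$ into $D_m$.

On the other hand, for $U(p)<a<U(q)$ the set $\{U\le a\}$ contains the sphere $|x|=|p|$ and omits $q$. So it is not contractible. By (3) and Theorem 1, the critical constant for coalescence is $\hat c=2(U(q)-U(p))$.

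(5) *Several wells.* On the line the flow preserves order. So under the assumptions of (1), every compact set coalesces. Take a smooth potential with a central global minimum and, on each side, two successively higher wells, each with a barrier of height $d$ toward the center. Single trajectories converge for $c>2d$ [7], [12].

A control that brings the two outermost minima into one basin must take one of them over two barriers. By (3.2), $\hat c\ge4d$. Theorem 2 therefore does not extend to all potentials satisfying (H1) and (H2).
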